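# Estimating a Symmetric, Diagonally Dominant Noise Matrix: Inter-rater Agreement Is Rate-Optimal for Three Annotators but Not for Four

Claude

*Autonomous unpublished manuscript*

## Abstract

When every item in a dataset is labelled several times, the label noise can be estimated from pairwise agreement. We find the limits of this approach in the model of Bucarelli et al., where conditionally independent annotators share a symmetric noise matrix with diagonal above 1/2. We take $C\ge8$ equally likely classes and a fixed number of annotators, and ask for a small expected error $\varepsilon$ in total variation, averaged over the rows. We prove that, in the worst case: (i) the best estimator based on agreement tables needs $\Theta(C^2/\varepsilon^3+C/\varepsilon^4)$ items; (ii) with two or three annotators, access to the individual labels does not lower this order; and (iii) with four or more, it lowers it to $\Theta(C^2/\varepsilon^{8/3}+C/\varepsilon^4)$, which is a gain when $C\gg1/\varepsilon$. We also find the exact dependence on the margin of the diagonal above 1/2, and the optimal worst-case bias of an agreement-based backward loss. The results concern sample size, not running time.

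## 1. Introduction

Loss correction for noisy labels requires the noise transition matrix $T$, which is rarely known. Bucarelli, Cassano, Siciliano, Mantrach and Silvestri [2] proposed to recover it from the inter-annotator agreement matrix. If $T$ is symmetric with diagonal above $1/2$ and the $C$ classes are equally likely, that matrix is $T^2/C$, and a square root returns $T$.

For $n$ items, their Theorem 4.3 states a spectral-norm error of order $\sqrt{C\log C/n}/\lambda$, where $\lambda$ is the smallest eigenvalue of the estimate. In total variation per row this gives $C\sqrt{\log C}/(\lambda\sqrt n)$. Their assumptions allow $\lambda$ to be arbitrarily small, as happens when two classes are almost indistinguishable.

**Motivation and Contributions:** Two questions remain: i- how accurate can any method based on agreement be; and ii- is anything lost by reducing the annotations to pairwise tables? Table 1 answers both for the whole model.

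| Information used | Number of items |
|---|---|
| Agreement tables, any fixed number of annotators | $C^2/\varepsilon^3+C/\varepsilon^4$ |
| Individual labels, 2 or 3 annotators | $C^2/\varepsilon^3+C/\varepsilon^4$ |
| Individual labels, any fixed number $\ge4$ | $C^2/\varepsilon^{8/3}+C/\varepsilon^4$ |

Table 1. Items necessary and sufficient, up to constants, for a small error $\varepsilon$ in the loss (2), with $C\ge8$ equally likely classes.

Under the same assumptions, our contributions are:

i- an agreement-based estimator that is consistent uniformly over the model, and whose error is also at most of order $C/\sqrt{\lambda n}+\sqrt C\log C/(\lambda\sqrt n)$, where $\lambda=\lambda_{\min}(T)$;

ii- an estimator with a faster worst-case rate that uses four labels per item;

iii- a family of noise matrices on which neither worst-case rate can be improved, and on which a third annotator does not improve the rate.

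## 2. Related works

Three lines of work are relevant: i) estimation from pairs of labels, ii) estimation from triples or features, and iii) rates for mixtures.

**Pairs of labels** The closest work is [2], which introduces our model and gives upper bounds only. Ibrahim et al. [10] identify the Dawid–Skene model [4] from pairwise co-occurrences under separability or scattering conditions. Bonald and Combes [1] give minimax bounds for binary labels, with one parameter per annotator. The separation in Table 1 does not arise when the number of classes is bounded.

**Triples and features** Third-order statistics underlie the estimators in [17, 18]. Liu, Cheng and Zhang [11] show that three labels are necessary and sufficient to identify a general full-rank noise matrix. In our model two labels already identify $T$, yet the optimal rate needs four. De Juan et al. [5] obtain finite-sample bounds from one label and the features, with a bias that is small under a relaxed anchor-point condition. We make no use of features.

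**Rates for mixtures** The rate $n^{-1/4}$ near coinciding mixture components is classical [3], and the term $C/\varepsilon^4$ is an instance of it. Mixtures of discrete distributions are studied in [8, 14], and low-rank co-occurrence matrices in [9]. Those results are aimed at few components, whereas here there are as many components as labels. We know of no earlier occurrence of the terms $C^2/\varepsilon^3$ and $C^2/\varepsilon^{8/3}$ for this problem, or of the transition between three and four annotators.

## 3. Problem formulation

### 3.1. Notation

We write $e_k$ for the canonical vectors and $\mathbf 1$ for the all-ones vector. The $k$-th row of $T$ is $T_k$, and $T_k(A)=\sum_{j\in A}T_{kj}$. For matrices, $\langle X,Y\rangle=\sum_{ij}X_{ij}Y_{ij}$, $|X|_1=\sum_{ij}|X_{ij}|$ and $|X|_\infty=\max_{ij}|X_{ij}|$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants. These are absolute in upper bounds on the error, and may depend on the number $H$ of annotators in lower bounds.

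### 3.2. Background

There are $n$ independent items. Each has an unobserved class $y$ and labels $y_1,\dots,y_H$, with $H\ge2$. For $\gamma\in[0,1]$, let $\mathcal T_\gamma$ be the set of symmetric stochastic $C\times C$ matrices whose diagonal entries are at least $(1+\gamma)/2$.

**Assumption 1.** *Given $y$, the labels are mutually independent with law $T_y$, where $T\in\mathcal T_0$.*

**Assumption 2.** *The class $y$ is uniform on $\{1,\dots,C\}$.*

The set $\mathcal T_0$ is the closure of the class in [2], and our hard instances all have diagonal strictly above $1/2$. The estimator of [2] also allows a known non-uniform class distribution that commutes with $T$. Appendix A shows that the uniform one is the worst case among these.

**Proposition 3.1.** *Every symmetric matrix $R$ satisfies*

$$R=\sum_{k<l}R_{kl}(e_k+e_l)(e_k+e_l)^\top+\sum_k\Big(R_{kk}-\sum_{l\ne k}R_{kl}\Big)e_ke_k^\top. \tag{1}$$

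*In particular, $\lambda_{\min}(T)\ge\gamma$ for $T\in\mathcal T_\gamma$.*

*Proof.* Compare entries. For $R=T$ the coefficients of the second sum are $2T_{kk}-1\ge\gamma$. □

The first sum is the signless Laplacian of the graph of confusions [6].

#### 3.2.1 Scenario A: agreement tables

The estimator sees, for every two annotators $h\neq h'$, the empirical joint law $\widehat M_{hh'}$ of their labels. The average of these tables is the matrix $\widehat M$ used in [2]. Its mean is $M=T^2/C$.

#### 3.2.2 Scenario L: individual labels

The estimator sees all $H$ labels of every item.

#### 3.2.3 Objective

The loss is the total variation distance between corresponding rows, averaged over the classes:

$$d(T,T')=\frac1{2C}|T-T'|_1. \tag{2}$$

We seek the minimax risk $\inf_{\widehat T}\sup_{T\in\mathcal T_\gamma}\mathbb E\,d(T,\widehat T)$ in the two scenarios, denoted by $\mathfrak M_A$ and $\mathfrak M_L$. Put $\alpha=C/\sqrt n$ and $\beta=\sqrt{C/n}$. With $1/0=\infty$, define

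$$r_0=\min\Big\{\frac\beta\gamma,\ \beta^{1/2}\Big\},\qquad r_2=\min\Big\{\frac\alpha{\sqrt\gamma},\ \alpha^{2/3}\Big\},\qquad r_4=\min\Big\{\frac\alpha{\sqrt\gamma},\ \alpha^{3/4}\Big\}.$$

## 4. Main Results

We first give an estimator for each scenario. Neither needs to know $\gamma$. We then construct the instances that show both to be optimal.

### 4.1. Estimation from agreement

The first lemma says that two different noise matrices can be told apart by a bounded test function of small energy. It needs no lower bound on the eigenvalues.

**Lemma 4.1.** *Let $T\in\mathcal T_\gamma$, $T'\in\mathcal T_0$ and $d=d(T,T')>0$. For $\tau>0$, let $\Phi$ be the matrix $(T-T')/\tau$ with its entries clipped to $[-1,1]$, and put $Q_\tau=\langle\Phi,T^2-T'^2\rangle/C$. Then*

$$Q_\tau\ge\frac\tau C\langle\Phi,(T+T')\Phi\rangle\quad\text{for every }\tau>0, \tag{3}$$

$$Q_\tau\ge\frac{\gamma d}2+\frac{d^2}4\quad\text{for }\tau=2d/C. \tag{4}$$

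*Proof.* Deferred to Appendix B.1. □

Sampling noise is small against exactly such test functions. For $R\in\mathcal T_0$ define the seminorm

$$\|N\|_R=\sup_{\Phi=\Phi^\top\ne0}\frac{\langle\Phi,N\rangle}{\beta|\Phi|_\infty+\sqrt{\langle\Phi,R\Phi\rangle/n}}.$$

**Lemma 4.2.** *Under Assumptions 1 and 2, $\mathbb E\|\widehat M-M\|_T\le4$.*

*Proof.* Deferred to Appendix B.2. □

The estimator is

$$\widehat T_A\in\operatorname*{argmin}_{R\in\mathcal T_0}\|\widehat M-R^2/C\|_R. \tag{5}$$

A minimizer exists by continuity and compactness.

**Theorem 4.3.** *Let $C\ge2$ and let Assumptions 1 and 2 hold. If $T\in\mathcal T_\gamma$, then $\mathbb E\,d(T,\widehat T_A)\lesssim r_2+r_0$. Moreover, if $\lambda=\lambda_{\min}(T)>0$, then*

$$\mathbb E\,d(T,\widehat T_A)\lesssim\frac C{\sqrt{\lambda n}}+\frac{\sqrt C\log C}{\lambda\sqrt n}. \tag{6}$$

*Proof.* Deferred to Appendix B.3. □

Thus the term that is linear in $C$ carries only the square root of $1/\lambda$.

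### 4.2. Estimation from four annotators

With four labels, two can select the items that belong to a pair of similar classes. The other two then measure how those classes are confused with the rest.

For a set $A$ of one or two classes and vectors $f,g\in\{-1,0,1\}^C$, let

$$G_R(A,f,g)=\sum_yR_y(A)^2\,(R_yf)\,(R_yg).$$

Then $G_T(A,f,g)$ is the mean of $C\,\mathbb 1(y_1,y_2\in A)f_{y_3}g_{y_4}$. Split the items into two halves, and let $\widehat G$ and $\widetilde G$ be the empirical means on them. In the two steps below, $\alpha$ and $\widehat M$ refer to the first half.

**Step 1.** Choose $T'\in\mathcal T_0$ to minimize

$$Z(R)=\max\Big\{1,\ \frac{\|C\widehat M-R^2\|_F}\alpha,\ \max_{A,f,g}\frac{|\widehat G(A,f,g)-G_R(A,f,g)|}{\alpha\sqrt{G_R(A,|f|,|g|)}+\alpha^2}\Big\}.$$

**Step 2.** Call $A=\{k,l\}$ *tested* if $T'_{kl}\ge1/2-\sqrt\alpha$. For a tested pair, let $u'$ be $T'_k-T'_l$ with the coordinates in $A$ set to zero. Exchange the parts outside $A$ of rows $k$ and $l$ if

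$$|u'\mathbf 1|\le\|u'\|_1/4\qquad\text{and}\qquad\widetilde G(A,\operatorname{sign}u',e_k-e_l)<0.$$

Call the result $\widehat T_L$. If $\alpha$ exceeds a small absolute constant, we instead output the identity. Otherwise the tested pairs are disjoint, so Step 2 is well defined. Projecting $\widehat T_L$ onto $\mathcal T_0$ in the metric $d$ would at most double its error.

**Theorem 4.4.** *Let $C\ge2$, $H\ge4$, and let Assumptions 1 and 2 hold. If $\lambda_{\min}(T)\ge\gamma\ge0$, and in particular if $T\in\mathcal T_\gamma$, then $\mathbb E\,d(T,\widehat T_L)\lesssim r_4+r_0$.*

*Proof.* Deferred to Appendix B.4. □

### 4.3. Lower bounds

Let $C\ge8$ and $0<2\varepsilon\le\theta\le1/12$. Put $K=\lfloor C/4\rfloor$ and $L=\lceil8K\theta\rceil\le K$. There are three kinds of classes:

- $K$ *twin pairs*, with classes $(a,s)$ for $a\le K$ and $s=\pm1$;
- $L$ *hubs*, each confused equally with all twins;
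- the remaining classes, which are labelled without error.

For twins $(a,s),(b,t)$ and a hub $j$, set

$$T_{(a,s),(b,t)}=\frac{B_{ab}+st\,S_{ab}}2,\qquad T_{(a,s),j}=T_{j,(a,s)}=\frac\theta L,\qquad T_{jj}=1-\frac{2K\theta}L.$$

All other off-diagonal entries are zero. Here $B_{ab}=\theta/K$ for $a\ne b$, and $B_{aa}=1-\theta-\theta(K-1)/K$. The symmetric matrix $S$ depends on a vector $\xi$ of signs, in one of two ways:

- **Family I:** $S_{aa}=4\theta+\varepsilon\xi_a$, and $S_{ab}=0$ for $a\neq b$.
- **Family II:** $S_{aa}=4\theta$, and $S_{ab}=S_{ba}=\varepsilon\xi_{ab}/K$ for $a<b$.

In both families $|S_{ab}|\le B_{ab}/2$ for all $a,b$. The diagonal of $T$ is at least $(1+\theta)/2$ on twins and at least $3/4$ on hubs. Hence $T\in\mathcal T_\theta$.

**Lemma 4.5.** *There is $c_H>0$ such that every estimator has expected loss at least $\varepsilon/64$ on some member of the family, in each of the following cases:*

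*(a) Scenario L, Family I, and $n\varepsilon^2\theta^2\le c_HC$;*

*(b) Scenario L, Family II, and $n\varepsilon^2(\theta+\varepsilon^2/\theta^2)\le c_HC^2$;*

*(c) Scenario L, Family II, $H=3$, $8K\theta\ge1$, and $n\varepsilon^2\theta\le c_HC^2$;*

*(d) Scenario A, Family II, and $n\varepsilon^2\theta\le c_HC^2$.*

*Proof.* Deferred to Appendix B.5. □

The extra term in (b) comes from items that receive two labels in wrong twin pairs. These items are rare but very informative. With three annotators they are hidden among the hub items, whose labels scatter in the same way. With four, two labels in the correct pair single them out. Agreement tables lose this information because they do not record which pairs of labels came from the same item.

**Theorem 4.6.** *Let $C\ge8$, $n\ge1$, $0\le\gamma\le1/12$, and let Assumptions 1 and 2 hold. With constants depending only on $H$,*

$$\mathfrak M_A\asymp\min\{1,r_2+r_0\}\quad\text{for every }H\ge2,$$

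$$\mathfrak M_L\asymp\begin{cases}\min\{1,r_2+r_0\}&\text{for }H=2,3,\\ \min\{1,r_4+r_0\}&\text{for }H\ge4.\end{cases}$$

*Proof.* Deferred to Appendix B.6. □

Equivalently, for $\varepsilon$ below a constant depending on $H$, the number of items needed has order

$$\frac{C^2}{\varepsilon^2(\gamma+\varepsilon^p)}+\frac C{\varepsilon^2(\gamma+\varepsilon)^2},$$

where $p=2/3$ in Scenario L with $H\ge4$, and $p=1$ otherwise. Table 1 is the case $\gamma=0$. For example, at $\gamma=0$ and $\varepsilon=C^{-3/4}$, four annotators need order $C^4$ items, while their agreement tables need order $C^{17/4}$.

## 5. The backward loss

The backward correction [12], as used in [2], replaces the vector of losses $\ell(f(x))$ by $W\ell(f(x))$, where $W$ estimates $T^{-1}$. Suppose it is evaluated at one annotator's label on a fresh item. The difference between its mean and the clean risk is

$$\mathbb E\big[\big((TW-I)\ell(f(x))\big)_y\big].$$

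The supremum of this quantity over feature distributions, classifiers and losses with values in $[-1,1]$ is

$$\operatorname{bias}_T(W)=|TW-I|_1/C,$$

and it is attained when $f(x)$ determines $y$.

**Corollary 5.1.** *Let $C\ge8$, $0<\gamma\le1/12$, and let Assumptions 1 and 2 hold. In Scenario A, with constants depending only on $H$,*

$$\inf_W\sup_{T\in\mathcal T_\gamma}\mathbb E\operatorname{bias}_T(W)\asymp\min\Big\{1,\ \frac C{\gamma^{3/2}\sqrt n}+\frac{\sqrt C}{\gamma^2\sqrt n}\Big\}.$$

*Proof.* Deferred to Appendix B.7. □

The generalization bounds of [2] pay a factor $\lambda_{\min}^{-2}$ for estimating $T$. A uniform bound on the bias cannot avoid this power. Over $\mathcal T_\gamma$, however, the second power is needed only in the term of order $\sqrt C$.

## 6. Concluding remarks

For symmetric, diagonally dominant noise and equally likely classes, we have determined the minimax total variation risk up to constants for every fixed number of annotators. Agreement tables attain it with two or three annotators. From four on, they lose a polynomial factor when there are many classes.

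**Limitations** The separation is a worst-case statement. It needs $C\gg1/\varepsilon$ and nearly indistinguishable pairs of classes, and we report no experiments. Our estimators solve non-convex problems, and we do not give polynomial-time versions. We do not track the dependence on a growing $H$. Corollary 5.1 concerns the bias over all bounded losses, not the excess risk for a particular one.

# Supplementary Materials

## A. Class distributions that commute with T

Let the class distribution $\nu$ be known and positive, and let $\operatorname{diag}(\nu)$ commute with $T$. Use the loss $\frac12\sum_k\nu_k\|T_k-\widehat T_k\|_1$.

Commutativity forces $T_{kl}=0$ unless $\nu_k=\nu_l$. So $T$ splits into known blocks with uniform classes, and any label reveals the block of its item. We run the estimator separately on each block. Blocks of size one need no estimation.

Let block $i$ have $C_i$ classes, probability $\pi_i$ and $n_i$ items. Since $n_i$ is binomial, $\mathbb E(n_i+1)^{-1}\le(n\pi_i)^{-1}$. Hence

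$$\sum_i\pi_i\,\mathbb E\frac{C_i}{\sqrt{n_i+1}}\le\alpha,\qquad\sum_i\pi_i\,\mathbb E\sqrt{\frac{C_i}{n_i+1}}\le\sum_i\sqrt{\frac{C_i\pi_i}n}\le\beta.$$

The rates $r_0,r_2,r_4$ are concave and increasing in $\alpha$ and $\beta$. By Jensen's inequality, the upper bounds of Theorem 4.6 hold for every such $\nu$.

## B. Proofs

### B.1. Proof of Lemma 4.1: Stability of the square root

Put $X=T-T'$ and $\Sigma=T+T'$. Then $T^2-T'^2=(\Sigma X+X\Sigma)/2$. As $\Phi$ is symmetric, $CQ_\tau=\langle\Phi,\Sigma X\rangle$. Applying (1) to $\Sigma$ gives

$$CQ_\tau=\sum_j\Big[\sum_{k<i}\Sigma_{ki}(\Phi_{kj}+\Phi_{ij})(X_{kj}+X_{ij})+\sum_kg_k\Phi_{kj}X_{kj}\Big], \tag{7}$$

where

$$g_k=(2T_{kk}-1)+(2T'_{kk}-1)\ge\max\{\gamma,2|X_{kk}|\}\ge\gamma/2+|X_{kk}|.$$

Let $\psi(x)$ be $x/\tau$ clipped to $[-1,1]$. This function is odd, nondecreasing and $1/\tau$-Lipschitz, so

$$(\psi(x)+\psi(x'))(x+x')\ge\tau(\psi(x)+\psi(x'))^2.$$

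Apply this to each term of (7), with $x'=0$ in the second sum, and use (1) again. This proves (3), and shows that all terms of (7) are nonnegative.

For (4), put $\rho_{kj}=\Phi_{kj}X_{kj}\ge0$. We have $|X_{kj}|-\tau/4\le\rho_{kj}\le|X_{kj}|$. If $X_{kj}X_{ij}\ge0$, then

$$(\Phi_{kj}+\Phi_{ij})(X_{kj}+X_{ij})\ge\rho_{kj}+\rho_{ij}.$$

We drop the other terms of the first sum in (7). Since $T$ and $T'$ have nonnegative entries, $\Sigma_{ki}\ge|X_{ki}|\ge\rho_{ki}$. Therefore

$$CQ_\tau\ge\sum_k\Big[\frac\gamma2\sum_j\rho_{kj}+\sum_{i,j}\rho_{ki}\rho_{kj}\,\mathbb 1(X_{kj}X_{ij}\ge0)\Big],$$

where the terms with $i=k$ come from the bound on $g_k$.

Suppose $X_{ki}>0>X_{kj}$. Whatever the sign of $X_{ij}=X_{ji}$, the indicator equals one for $(i,j)$ or for $(j,i)$. So the double sum is at least $\rho_k^+\rho_k^-$, where $\rho_k^\pm$ is the sum of $\rho_{kj}$ over the $j$ with $\pm X_{kj}>0$.

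Row $k$ of $X$ sums to zero, so its positive and negative parts both have mass $d_k=\|X_k\|_1/2$. For $\tau=2d/C$ this gives $\rho_k^\pm\ge(d_k-d/2)_+$. The average of the $d_k$ is $d$, and Jensen's inequality yields (4). □

### B.2. Proof of Lemma 4.2: The noise in the agreement matrix

By convexity it suffices to treat one pair of annotators. Let an item have class $y$ and labels $i,j$. Put $\sigma_i=1$ if $i=y$ and $\sigma_i=-1$ otherwise. Let $\zeta_i=e_i-\sigma_ie_y$, which is $0$ or $e_i+e_y$. Define $\sigma_j$ and $\zeta_j$ in the same way. For symmetric $\Phi$,

$$\Phi_{ij}=\zeta_i^\top\Phi e_j+\sigma_i\zeta_j^\top\Phi e_y+\sigma_i\sigma_j\Phi_{yy}. \tag{8}$$

By (1), $\mathbb E\,\zeta_i\zeta_i^\top\preceq2T/C$. So $\zeta_i$ lies in the range of $T$ almost surely. Writing $T^{-1/2}$ for the pseudoinverse of $T^{1/2}$ and taking a trace, we get

$$\mathbb E\|T^{-1/2}\zeta_i\|_2^2\le2\operatorname{rank}(T)/C\le2.$$

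This is the trace argument behind Foster's theorem on effective resistances [7].

Let $N_1,N_2,N_0$ be the centred sample means of the matrices $T^{-1/2}\zeta_ie_j^\top$, $\sigma_iT^{-1/2}\zeta_je_y^\top$ and $\sigma_i\sigma_je_ye_y^\top$. By (8),

$$\langle\Phi,\widehat M-M\rangle=\langle T^{1/2}\Phi,N_1+N_2\rangle+\langle\Phi,N_0\rangle.$$

Hence

$$\|\widehat M-M\|_T\le\sqrt n\,(\|N_1\|_F+\|N_2\|_F)+|N_0|_1/\beta.$$

Both $\mathbb E\|N_1\|_F^2$ and $\mathbb E\|N_2\|_F^2$ are at most $2/n$. The matrix $N_0$ is diagonal and its entries have variance at most $1/(Cn)$, so $\mathbb E|N_0|_1\le\beta$. The total is at most $2\sqrt2+1<4$. □

### B.3. Proof of Theorem 4.3: Upper bound from agreement

Put $T'=\widehat T_A$, $X=T-T'$, $d=d(T,T')$ and $Z=\|\widehat M-M\|_T$. We may assume $d>0$. By (5), also $\|\widehat M-T'^2/C\|_{T'}\le Z$. Test both residuals against the matrix $\Phi$ of Lemma 4.1 and use (3):

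$$Q_\tau\le Z\Big(2\beta+\sqrt{2\langle\Phi,(T+T')\Phi\rangle/n}\Big)\le2Z\beta+Z\sqrt{\frac{2CQ_\tau}{n\tau}}.$$

It follows that

$$Q_\tau\le4Z\beta+\frac{2Z^2C}{n\tau}\qquad\text{for all }\tau>0. \tag{9}$$

With $\tau=2d/C$, inequality (4) gives

$$\frac{\gamma d}2+\frac{d^2}4\le4Z\beta+\frac{Z^2\alpha^2}d.$$

If the first term on the right is the larger, then $d\lesssim(1+Z)r_0$. Otherwise $d\lesssim(1+Z)r_2$. Lemma 4.2 now gives the first claim.

For (6), inequality (3) implies

$$Q_\tau\ge\frac{\lambda\tau}C\,\#\{(i,j):|X_{ij}|\ge\tau\}.$$

The entries with $|X_{ij}|\ge d/C$ have total absolute value at least $Cd$, and no entry exceeds $Cd$ in absolute value. Each of them therefore lies in $[\tau_s,2\tau_s)$ for some $\tau_s=2^sd/C$ with integer $0\le s\le2\log_2C$. Summing (9) over these thresholds gives

$$\frac{\lambda d}2\le4Z\beta(1+2\log_2C)+\frac{4Z^2\alpha^2}d.$$

Thus $d\lesssim Z(\beta\log C/\lambda+\alpha/\sqrt\lambda)$, and we take expectations. □

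### B.4. Proof of Theorem 4.4: Upper bound from four annotators

At the cost of constants, let each half contain $n$ items. Let $c_0\le1/10$ be an absolute constant to be fixed below. Since the identity has loss at most one, we may assume $3\sqrt\alpha\le c_0$.

**Concentration.** Put $Z=Z(T)$. Each summand of $\widehat G(A,f,g)$ is bounded by $C$ and has variance at most $CG_T(A,|f|,|g|)$. By Bernstein's inequality, for $t\ge1$ the corresponding ratio in $Z(T)$ exceeds $2t$ with probability at most $2e^{-Ct}$. There are at most $C^29^C\le e^{3C}$ triples $(A,f,g)$. Also $\mathbb E\|C\widehat M-T^2\|_F^2\le\alpha^2$. Hence $\mathbb EZ\lesssim1$.

Since $Z(T')\le Z$, we have $\|T^2-T'^2\|_F\le2Z\alpha$ and

$$|G_T(A,f,g)-G_{T'}(A,f,g)|\le2Z(\alpha\sqrt V+\alpha^2), \tag{10}$$

where $V$ is the larger of $G_T(A,|f|,|g|)$ and $G_{T'}(A,|f|,|g|)$.

Put $X=T-T'$, $x_k=\|X_k\|_1$ and $m_k=\|X_k\|_\infty$. Expanding $T^2-T'^2=TX+XT'$ in the eigenbases of $T$ and $T'$ gives $\gamma\|X\|_F\le\|T^2-T'^2\|_F$. The Powers–Størmer inequality [13] states that, for positive semidefinite $T$ and $T'$, the quantity $\|T-T'\|_F^2$ is at most the trace norm of $T^2-T'^2$. That norm is at most $\sqrt C\|T^2-T'^2\|_F$. Together these give

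$$\|m\|_2/\sqrt C\le\|X\|_F/\sqrt C\lesssim Zr_0. \tag{11}$$

**Grouping the classes.** Let $P$ be $T+T'$ with its diagonal set to zero. It is symmetric and nonnegative with row sums at most one, so $\|P\|_2\le1$.

For $A=\{k,l\}$ put $\theta_A=1-P_{kl}$. Testing $T$ against $e_k-e_l$ gives $\gamma\le1-2T_{kl}$, so

$$\theta_A\ge1/2-T_{kl}\ge\gamma/2.$$

Call $A$ a *twin pair* if $\theta_A\le c_0$. Twin pairs are disjoint. Call $A$ *close* if it is tested and $\theta_A\le3\sqrt\alpha$. Close pairs are twin pairs, and every other twin pair has $\theta_A>\sqrt\alpha$.

For $k$ in a twin pair $A$, the entries of $T_k$ and $T'_k$ inside $A$ are within $\theta_A$ of $1/2$, and

$$\sum_{y\notin A}P_{ky}\le\theta_A,\qquad x_k\le3\theta_A. \tag{12}$$

Let $z$ be the vector $x$ with the coordinates in close pairs set to zero. We first bound $z$.

**Classes in no twin pair.** Let $k$ be such a class. Apply (10) with $A=\{k\}$, $g=\mathbf 1$ and all $f$. Here $V\le1$. Put $\bar T=(T+T')/2$. Replacing the weights $T_{yk}^2$ and $T'^2_{yk}$ by $\bar T_{yk}^2$ costs at most $2m_k$, so

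$$\Big\|\sum_y\bar T_{yk}^2X_y\Big\|_1\le4Z\alpha+2m_k.$$

As $\bar T_{kk}\ge1/2$, we get $x_k\le\sum_yP_{ky}^2x_y+O(Z\alpha+m_k)$. Every $P_{ky}$ is below $1-c_0$. If $y$ is in a close pair, then $P_{ky}x_y\lesssim\alpha$ by (12). Hence

$$x_k\le(1-c_0)(Pz)_k+O(Z\alpha+m_k). \tag{13}$$

**Notation for a twin pair.** Fix a twin pair $A=\{k,l\}$, and write $\theta=\theta_A$ and $m_A=m_k+m_l$. Let $u$ and $v$ be $T_k-T_l$ and $T_k+T_l$ with the coordinates in $A$ set to zero. Define $u'$ and $v'$ from $T'$ in the same way. Put

$$p=v+v',\qquad q_A=\sum_yp_y^2x_y.$$

Then $\|p\|_1\le2\theta$, and we have the following facts.

- For $y\notin A$, symmetry gives $T_y(A)=v_y$ and $T_y(e_k-e_l)=u_y$. Also $|u_y|\le v_y$, and both $|u_y-u'_y|$ and $|v_y-v'_y|$ are at most $m_A$.
- For $y\in A$, the weights $w_y=T_y(A)^2$ and $w'_y=T'_y(A)^2$ lie in $[1-2\theta,1]$ and differ by at most $4m_A$.

From now on $f$ vanishes on $A$, so $|T_yf|,|T'_yf|\le\theta$ for $y\in A$.

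**Twin pairs that are not close.** For $g=\mathbf 1$, we have $V\lesssim\theta$ and

$$G_T-G_{T'}=(v-v')f+O\big(\theta(x_k+x_l)+m_A+q_A\big).$$

Therefore

$$\|v-v'\|_1\lesssim Z\alpha+\theta(x_k+x_l)+m_A+q_A. \tag{14}$$

Now take $g=e_k-e_l$. Again $V\lesssim\theta$. The classes outside $A$ contribute

$$\sum_y\big(v_y^2u_y\,T_yf-v_y'^2u'_y\,T'_yf\big)=O(\theta^2m_A+\theta q_A).$$

For $y\in A$, let $a_y$ be the average of $w_y(T_{yy}-T_{kl})$ and $w'_y(T'_{yy}-T'_{kl})$. These two numbers differ by $O(m_A)$, and $\theta/3\le a_y\le2\theta$. So the classes in $A$ contribute $(a_kX_k-a_lX_l)f+O(\theta m_A)$. Since $\theta>\sqrt\alpha$, inequality (10) yields

$$\sum_{j\notin A}|a_kX_{kj}-a_lX_{lj}|\lesssim Z\alpha\sqrt\theta+\theta m_A+\theta q_A.$$

Combine this with (14), using the identity $(a_k+a_l)X_k=(a_kX_k-a_lX_l)+a_l(X_k+X_l)$ and its analogue for $l$. The entries inside $A$ add at most $2m_A$. We obtain

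$$x_k+x_l\le c_1\big(Z\alpha/\sqrt\theta+m_A+q_A+\theta(x_k+x_l)\big),$$

where $c_1\ge1$ is an absolute constant that does not depend on $c_0$.

By (12), $q_A\le2\theta((Pz)_k+(Pz)_l)+O(\alpha)$. Also $\alpha/\sqrt\theta\lesssim r_4$, because $\theta\ge\max\{\sqrt\alpha,\gamma/2\}$. Fixing $c_0=1/(16c_1)$ gives

$$x_k+x_l\le\tfrac14\big((Pz)_k+(Pz)_l\big)+O(Zr_4+m_A). \tag{15}$$

Inequalities (13) and (15) cover disjoint sets of coordinates. Together they give

$$\|z\|_2\le(1-c_0)\|Pz\|_2+O(\sqrt C\,Zr_4+\|m\|_2).$$

By (11) and $\|P\|_2\le1$,

$$\|z\|_2/\sqrt C\lesssim Z(r_4+r_0). \tag{16}$$

**Close pairs, up to an exchange.** If a close pair exists, then $\gamma\le6\sqrt\alpha$, so $r_4\asymp\alpha^{3/4}$. Let $A$ be close, so that $\theta\le3\sqrt\alpha$. We have $G_T(A,f,\mathbf 1)=vf+O(\theta^2)$, and likewise for $T'$. Hence

$$\|v-v'\|_1\lesssim Z\alpha. \tag{17}$$

Now take $g=f$. This time $V\lesssim\theta^2$, and

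$$G_T(A,f,f)=\tfrac12(uf)^2+\tfrac12(vf)^2+\sum_yv_y^2(T_yf)^2+O(\theta^3).$$

Passing from $T$ to $T'$ changes the second and third terms by $O(\theta\|v-v'\|_1+q_A)$. By (10) and (17),

$$|(uf)^2-(u'f)^2|\lesssim Z\alpha^{3/2}+q_A. \tag{18}$$

For any two vectors $b_1,b_2$ of unit $\ell_1$ norm, some $f$ with entries in $\{-1,0,1\}$ has $|b_1f|\,|b_2f|\ge1/8$. To see this, take $\pm1$ vectors $f_i$ with $b_if_i=1$. If $|b_2f_1|\ge1/4$ or $|b_1f_2|\ge1/4$, one of them works. Otherwise $(f_1+f_2)/2$ works.

Let $\rho_A=\min_\pm\|u\pm u'\|_1$. If $\rho_A>0$, apply the last observation outside $A$ to the normalized vectors $u-u'$ and $u+u'$. In all cases (18) gives $\rho_A^2\lesssim Z\alpha^{3/2}+q_A$.

The classes in close pairs contribute $O(\alpha^{3/2})$ to $q_A$. For the other classes use $p_y^2z_y\le p_y^3+p_yz_y^2$, and note that $\sum_yp_y^3\lesssim\alpha^{3/2}$. For each $y$, the sum of $p_y$ over all close pairs is at most one. Therefore, by (16),

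$$\frac1C\sum_{A\text{ close}}\rho_A^2\lesssim Z\alpha^{3/2}+\frac{\|z\|_2^2}C\lesssim Z^2(r_4+r_0)^2. \tag{19}$$

**The exchanges.** Condition on the first half of the data. If $A=\{k,l\}$ is tested but not close, then $T'_{kl}-T_{kl}>\sqrt\alpha$. An exchange moves each of its rows by $\|u'\|_1\le2\sqrt\alpha\le2\min\{m_k,m_l\}$, which (11) accounts for.

Let $A$ be close. Put $U=\|u'\|_1$, and choose $s=\pm1$ with $\|u-su'\|_1=\rho_A$. Call the decision of Step 2 correct if it exchanges exactly when $s=-1$. After a correct decision, the two rows have total $\ell_1$ error at most $2m_A+\|v-v'\|_1+\rho_A$. A wrong decision adds at most $2U$. We claim that

$$U\cdot\mathbb P(\text{wrong})\lesssim\rho_A+m_A+\alpha+r_0. \tag{20}$$

We may assume $U\ge c_2(\rho_A+m_A+\alpha)$ for a large absolute constant $c_2$. Since $u\mathbf 1=T_{ll}-T_{kk}$, and likewise for $u'$, we have $|u\mathbf 1-u'\mathbf 1|\le m_A$.

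Suppose first that $|u'\mathbf 1|>U/4$. Then there is no exchange. This is correct, because $s=-1$ would give $2|u'\mathbf 1|\le m_A+\rho_A$.

Suppose next that $|u'\mathbf 1|\le U/4$. Put $t=1/2-T_{kl}$, $f=\operatorname{sign}u'$ and $g=e_k-e_l$. We have $\gamma/2\le t\le3\sqrt\alpha$ and $2t\ge\|v\|_1\ge\|u\|_1\ge U/2$. Expanding as before,

$$G_T(A,f,g)=\tfrac12(T_{kk}+T_{ll}-2T_{kl})\,uf-\tfrac12(u\mathbf 1)(vf)+O(t^3).$$

The coefficient of $uf$ is at least $t$, and $s\,uf\ge U-\rho_A>0$. Hence

$$s\,G_T(A,f,g)\ge t(U-\rho_A)-t(U/4+m_A)-O(t\alpha)\ge tU/2.$$

The variance of $\widetilde G(A,f,g)$ is $O(\beta^2t)$. By Chebyshev's inequality, $\mathbb P(\text{wrong})\lesssim\min\{1,\beta^2/(tU^2)\}$. It follows that

$$U\cdot\mathbb P(\text{wrong})\lesssim\min\{U,\beta/\sqrt t\}\lesssim\min\{t,\beta/t\}\lesssim r_0,$$

which proves (20).

Finally, sum the row errors using (11), (16), (17), (19), (20) and the Cauchy–Schwarz inequality. The conditional expected loss is $O(Z(r_4+r_0))$, and $\mathbb EZ\lesssim1$. □

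### B.5. Proof of Lemma 4.5: Indistinguishability

We use Assouad's lemma [15, Theorem 2.12] in the following form. Suppose that the laws of the observation are within total variation $1/2$ whenever two sign vectors differ in one coordinate. Then, for some $\xi$, any given estimator of the signs gets at least a quarter of them wrong in expectation.

Different signs control disjoint sets of entries of $T$. Rounding an estimate of $T$ to signs, each wrong sign costs at least $\varepsilon/C$ in Family I and $2\varepsilon/(KC)$ in Family II. Since $K\ge\max\{2,C/8\}$, the expected loss is then at least $\varepsilon/64$. So it suffices to bound the total variation between neighbours $T$ and $T'$.

**The law of one item.** The *group* of a class is its twin pair if it has one, and the class itself otherwise. The *pattern* of an item lists the groups of its true class and of its $H$ labels. The law of the pattern does not depend on $\xi$. If the true class is not a twin, neither does the law of the labels.

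Suppose the true pair is $a$ and the labels lie in groups $b_1,\dots,b_H$. Put $u_h=S_{ab_h}/B_{ab_h}\in[-1/2,1/2]$. For a hub label put $u_h=0$ and attach a dummy uniform sign. Given the pattern, the signs $t_h$ of the labels have density

$$p(t)=\frac12\sum_{s=\pm1}\prod_h(1+st_hu_h)=\sum_{|I|\text{ even}}\ \prod_{h\in I}t_hu_h\ \ge\ 2^{-H}$$

with respect to the uniform law. Every nonconstant monomial has at least two factors, so

$$|p/p'-1|\lesssim\Delta:=\sum_{h\ne h'}|u_h-u'_h|\,\bar u_{h'},\qquad\bar u_h=\max\{|u_h|,|u'_h|\}. \tag{21}$$

Let $P,P'$ be the laws of the $H$ labels of one item. Revealing the pattern can only increase divergences. Hence

$$\|P-P'\|_1\lesssim\mathbb E\Delta,\qquad\chi^2(P\|P')\lesssim\mathbb E\Delta^2.$$

By Pinsker's inequality, the total variation for $n$ items is at most $\sqrt{n\chi^2(P\|P')/2}$.

**Case (a).** Changing $\xi_a$ affects only items with true pair $a$, which have probability $2/C$. For those, $\Delta\lesssim\varepsilon\theta$. Thus $\chi^2\lesssim\varepsilon^2\theta^2/C$.

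**Case (b).** Changing $\xi_{ab}$ affects only items with true pair $a$ or $b$. Given the true pair, the groups of the labels are independent. The difference $|u_h-u'_h|$ equals $2\varepsilon/\theta$ with probability $\theta/K$, and is zero otherwise. We have $\bar u_h\le5\theta$, except with probability at most $\theta$, when $\bar u_h=\varepsilon/\theta$. Therefore

$$\mathbb E\Delta\lesssim\frac{\varepsilon\theta}{C^2},\qquad\mathbb E\Delta^2\lesssim\frac1C\cdot\frac{\varepsilon^2}{K\theta}\Big(\theta^2+\frac{\varepsilon^2}\theta\Big)\lesssim\frac{\varepsilon^2}{C^2}\Big(\theta+\frac{\varepsilon^2}{\theta^2}\Big). \tag{22}$$

**Case (c).** We show that $|P(w)-P'(w)|\lesssim\varepsilon P'(w)$ for every triple $w$ of labels. Together with (22), this gives

$$\chi^2(P\|P')\lesssim\varepsilon\|P-P'\|_1\lesssim\varepsilon^2\theta/C^2.$$

Consider the contribution to $P(w)$ of true pair $a$. The contribution of $b$ is handled in the same way.

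If at most one label of $w$ lies in a twin pair other than $a$, then $\Delta\lesssim(\varepsilon/\theta)\theta=\varepsilon$, and (21) suffices.

Otherwise at least two labels do. The contribution is then $O(\theta^2/C^3)$ and $\Delta\lesssim\varepsilon/\theta$, so the contribution changes by $O(\varepsilon\theta/C^3)$. It remains to show $P'(w)\gtrsim\theta/C^3$. Since $8K\theta\ge1$, we have $\theta/L\ge1/(16K)$.

- If all three labels are twins, the hub items alone give $P'(w)\ge\frac LC(\theta/L)^3\gtrsim\theta/C^3$.
- If one label is a hub, the items of that hub give $P'(w)\ge\frac3{4C}(\theta/L)^2\gtrsim1/C^3$.

**Case (d).** Up to scaling, the observation is the sum over the items of $F(w)=(e_{w_h}e_{w_{h'}}^\top)_{h<h'}$, where $w$ is the tuple of labels.

Call a tuple *common* if $H-1$ of its labels lie in one twin pair and the remaining label is any twin or hub. Under both $P$ and $P'$, each common tuple has probability at least some $\pi\gtrsim\theta/C^2$.

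We first express every change of sign through common tuples. Let $w$ consist of twins and hubs, and let $w_h=i$ be a twin. A star denotes the replacement of $i$ by its partner in position $h$. Let $w^0$ be the constant tuple $(i,\dots,i)$. For $g\ne h$, let $w^g$ have $w_g$ in position $g$ and $i$ elsewhere. Then

$$F(w^*)-F(w)=\sum_{g\ne h}\big[F(w^{g*})-F(w^g)\big]-(H-2)\big[F(w^{0*})-F(w^0)\big]. \tag{23}$$

Indeed, the tables that do not involve $h$ vanish on both sides. In the table of $h$ and $g$, the term with index $g$ equals the left side, and the other $H-2$ terms of the sum cancel the last term.

All tuples on the right of (23) are common. Consequently, if two tuples of twins and hubs have the same groups, the difference of their $F$-values is a sum of at most $2H^2$ differences $F(v')-F(v)$ with $v,v'$ common.

The groups of the labels have the same law under $P$ and $P'$. We can therefore couple the two experiments item by item so that the groups always agree, and the tuples differ with probability

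$$\eta=\tfrac12\|P-P'\|_1\lesssim\varepsilon\theta/C^2.$$

Condition on the items that differ and on their values, and let $J$ be their number. The other $m=n-J$ items are shared by the two experiments. Their count vector $N$ is multinomial with cell probabilities $q=\min\{P,P'\}/(1-\eta)$.

Let $N^+$ be multinomial with $m+1$ trials and the same $q$. For a common tuple $v$, the law of $N+e_v$ has density $N^+_v/((m+1)q_v)$ with respect to the law of $N^+$. By Cauchy–Schwarz, the two laws are within total variation $\frac12((m+1)\pi)^{-1/2}$. So translating $\sum_wN_wF(w)$ by $F(v')-F(v)$, with $v,v'$ common, moves its law by at most $((m+1)\pi)^{-1/2}$.

The two observations differ by at most $2H^2J$ such translations. Use the triangle inequality, and then average over the conditioning. The total variation between the observations is at most

$$\mathbb P(J>n/2)+\frac{2H^2\,\mathbb EJ}{\sqrt{n\pi/2}}\lesssim\eta\sqrt{n/\pi}\lesssim\sqrt{\frac{n\varepsilon^2\theta}{C^2}}.$$

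In all four cases, a small enough $c_H$ makes the total variation at most $1/2$. □

### B.6. Proof of Theorem 4.6: Minimax rates

The upper bounds follow from Theorems 4.3 and 4.4 and the trivial bound of one.

For the lower bounds, let $c>0$ be small enough in terms of $H$. Each choice below satisfies $2\varepsilon\le\theta\le1/12$ and $\theta\ge\gamma$, so the families lie in $\mathcal T_\gamma$.

1. Take $\varepsilon=c\min\{1,r_0\}$ and $\theta=\max\{\gamma,2\varepsilon\}$. Then $\varepsilon\theta\le c\beta$. Lemma 4.5(a) gives $\mathfrak M_A\ge\mathfrak M_L\gtrsim\min\{1,r_0\}$.

2. Take $\varepsilon=c\min\{1,r_4\}$ and $\theta=\max\{\gamma,\varepsilon^{2/3}\}$. Then $\varepsilon^2/\theta^2\le\theta$ and $\varepsilon^2\theta\le c^2\alpha^2$. Case (b) gives $\mathfrak M_L\gtrsim\min\{1,r_4\}$.

3. Take $\varepsilon=c\min\{1,r_2\}$ and $\theta=\max\{\gamma,2\varepsilon\}$. Then $\varepsilon^2\theta\le c^2\alpha^2$. Case (d) gives $\mathfrak M_A\gtrsim\min\{1,r_2\}$.

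4. For $H=3$, keep the choice in item 3. If $8K\theta\ge1$, use case (c). Otherwise $\theta<1/C$, so $\varepsilon^2\theta^2\le c^2\beta^2$ and case (a) applies. Either way, $\mathfrak M_L\gtrsim\min\{1,r_2\}$. The bound for $H=2$ follows, since a third label can be discarded. □

### B.7. Proof of Corollary 5.1: Bias of the backward loss

Let $\|\cdot\|$ denote the largest absolute row sum. We use Varah's bound [16]: if each diagonal entry of a matrix exceeds the sum of the absolute values of the other entries in its row by at least $g>0$, then its inverse has norm at most $1/g$.

For the upper bound, project $\widehat T_A$ onto $\mathcal T_\gamma$ in the metric $d$. This at most doubles its error. Call the result $R$ and take $W=R^{-1}$. Then

$$\operatorname{bias}_T(W)=|(T-R)W|_1/C\le2d(T,R)/\gamma,$$

and Theorem 4.3 applies. The choice $W=0$ has bias one.

For the lower bound, use either family with $\theta=\gamma$. Let $E$ be the $K\times C$ matrix with rows $(e_{(a,+)}-e_{(a,-)})^\top$. Then $ET=SE$ and $EE^\top=2I$. Given $W$, put

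$$V=\tfrac12EWE^\top,\qquad Y=SV-I=\tfrac12E(TW-I)E^\top.$$

We have $|Y|_1\le\frac C2\operatorname{bias}_T(W)$. For another member $T'$ of the same family, with matrices $S'$ and $Y'$,

$$S-S'=YS'-SS'^{-1}Y'S'.$$

The matrices $S$ and $S'$ are symmetric with norm at most $4.5\gamma$, and $\|S'^{-1}\|\le1/(3.5\gamma)$. Hence

$$d(T,T')=|S-S'|_1/C\le3\gamma\big(\operatorname{bias}_T(W)+\operatorname{bias}_{T'}(W)\big).$$

So the member of the family for which $W$ has the smallest bias estimates $T$ with loss at most $6\gamma\operatorname{bias}_T(W)$.

Apply Lemma 4.5(a) with $\varepsilon=c\min\{\gamma,\beta/\gamma\}$, and Lemma 4.5(d) with $\varepsilon=c\min\{\gamma,\alpha/\sqrt\gamma\}$. In each case the worst expected bias is at least a constant times $\varepsilon/\gamma$. The larger of these two bounds has the stated order. □
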